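# PAC Learning of Halfspaces with Malicious Noise from Partially Read Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces in $\mathbb R^d$ can be learned to error $\epsilon$ under malicious noise of rate $\Omega(\epsilon)$ in time nearly linear in the size of the training set (Shen, 2023). Such a running time is optimal if the training set has to be read. We ask how much of it does, and give tight answers for Gaussian instances. If the learner reads $k$ coordinates from each of $m\ge \mathrm{poly}(d/\epsilon)$ samples, the optimal noise tolerance is
$$\Theta\Big(\epsilon\cdot\min\Big\{1,\ \frac{k}{\sqrt d},\ \sqrt{\frac{k\log m}{d}}\Big\}\Big),$$
and it is attained in time polynomial in $m$. Thus tolerance $\Omega(\epsilon)$ takes $\Theta(\sqrt d+d/\log m)$ coordinates per sample, whereas one coordinate gives nearly this tolerance against label noise. We also show that every learner reads $\Omega(d^2/\epsilon)$ coordinates in total, even without noise, so Shen's running time is optimal up to logarithmic factors. Our algorithm performs soft outlier removal with weights that it never computes: they are polynomials that have unbiased estimates from few coordinates.

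## 1 INTRODUCTION

Learning a halfspace from corrupted data is a basic problem of learning theory. We consider the malicious noise of Valiant (1985), which affects both instances and labels.

Let $\mathcal H$ be the class of homogeneous halfspaces $x\mapsto\operatorname{sign}(w\cdot x)$, identified with unit vectors $w\in\mathbb R^d$. Throughout, the instance distribution is $D=N(0,I_d)$ with $d\ge2$. For a target $w^*\in\mathcal H$, the error of a classifier is the probability under $D$ that it disagrees with $w^*$.

**Definition 1** (Malicious noise). On each call, independently with probability $1-\eta$, the oracle $\mathrm{EX}(D,w^*)$ produces a clean sample $(x,\operatorname{sign}(w^*\cdot x))$ with a fresh $x\sim D$. Otherwise the sample is chosen by an unbounded adversary that knows $w^*$, the learning algorithm and the earlier samples.

Kalai et al. (2005) showed that averaging tolerates $\eta=\Omega(\epsilon/\sqrt d)$. After the work of Klivans et al. (2009), the optimal order $\Omega(\epsilon)$ was reached by Awasthi et al. (2017) for all isotropic log-concave distributions. Shen (2021) reduced the sample size to $m=\tilde O(d/\epsilon)$. Shen (2023) then reduced the running time to $\tilde O(md)=\tilde O(d^2/\epsilon)$, removing the tradeoff between time and noise tolerance in the earlier algorithms.

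Linear time is a barrier only for algorithms that read their input, and there is reason to suspect that much of this input is unnecessary. The last phase of Shen's algorithm reads $\tilde O(d/\epsilon)$ instances in full, only to discard all but the $O(\epsilon)$ fraction that lie near the current hyperplane. Its outlier removal also uses whole instances, although the second moments on which it relies can be estimated two coordinates at a time. This leads to our question:

> *How many coordinates must a learner read, from each sample and in total, in order to tolerate malicious noise?*

**Definition 2** (Probing learner). The oracle generates $m$ samples. The learner receives their labels, tosses private coins, and adaptively makes *probes*, each of which reveals one coordinate of one instance. A *$(k,m)$-learner* probes each instance at most $k$ times. A learner *tolerates* rate $\eta$ if, for every target and every adversary of rate at most $\eta$, it outputs a classifier of error at most $\epsilon$ with probability at least $9/10$.

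### 1.1 Warmup: One Coordinate per Sample

The correlation between the label and the $j$-th coordinate determines $w_j^*$. A learner can therefore devote each sample to a single coordinate, as in the classical use of Chow parameters (Birkendorf et al., 1998).

**Proposition 3** (Coordinatewise averaging). *There is a $(1,O(d^2/\epsilon^2))$-learner that tolerates malicious noise of rate $\Omega(\epsilon/\sqrt d)$. If instead the samples are i.i.d. with marginal $D$ and only the labels are adversarial, it tolerates rate $\Omega(\epsilon/\sqrt{\log(1/\epsilon)})$.*

With $k$ probes, one could apply a robust mean estimator to each of $d/k$ blocks of coordinates. The squared errors add, which suggests a tolerance of about $\epsilon\sqrt{k/d}$. This also looks like the limit, because $k$ probes cannot recognize an instance that has been moved a distance $o(\sqrt{d/k})$ in a dense direction. It turns out that outliers can be removed without being recognized.

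### 1.2 Main Results

Define
$$\Lambda(k,m):=\min\Big\{1,\ \frac{k}{\sqrt d},\ \sqrt{\frac{k\log m}{d}}\Big\}.$$

**Theorem 4** (Main result). *There are absolute constants $c,C,C_0>0$ such that the following hold for all $1\le k\le d$, $m\ge2$ and $\epsilon\in(0,1/8]$.*

1. *If $m\ge(d/\epsilon)^{C_0}$, some $(k,m)$-learner tolerates rate $c\epsilon\Lambda(k,m)$. It outputs a halfspace and runs in time $\mathrm{poly}(d/\epsilon)\cdot m^{1/4}$.*
2. *No $(k,m)$-learner tolerates rate $C\epsilon\Lambda(k,m)$. This holds with unbounded computation and arbitrary output classifiers, and even if the corrupted samples are i.i.d.*

**Corollary 5.** *For $m\ge(d/\epsilon)^{C_0}$, tolerance $\Omega(\epsilon)$ is achievable if and only if $k=\Omega(\sqrt d+d/\log m)$.*

Thus $\Theta(d/\log(d/\epsilon))$ probes per sample are necessary and sufficient with a large polynomial number of samples. With unlimited samples the threshold is $\Theta(\sqrt d)$. Our second theorem concerns the total number of probes.

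**Theorem 6** (Total cost). *Let $d$ be sufficiently large, $\epsilon\le1/70$ and $\eta=0$. Whatever its sample size, a learner that achieves error $\epsilon$ with probability $9/10$ for every target makes $\Omega(d^2/\epsilon)$ probes in expectation on some target.*

**Table 1:** Noise tolerance and the number of coordinates read per sample.

| Work | Probes per sample | Noise tolerance | $m$ |
|---|---|---|---|
| Averaging (Kalai et al., 2005) | $d$ | $\Omega(\epsilon/\sqrt d)$ | $\tilde O(d^2/\epsilon^2)$ |
| Shen (2023) | $d$ | $\Omega(\epsilon)$ | $\tilde O(d/\epsilon)$ |
| **Theorem 4** | $\Theta(d/\log(d/\epsilon))$ | $\Theta(\epsilon)$ | $\mathrm{poly}(d/\epsilon)$ |
| **Theorem 4** | $\Theta(\sqrt d)$ | $\Theta(\epsilon)$ | $\mathrm{poly}(1/\epsilon)\,e^{O(\sqrt d)}$ |
| **Theorem 4** | any $k$ | $\Theta(\epsilon\Lambda(k,m))$ | any $m\ge(d/\epsilon)^{C_0}$ |

**Remark 7.** The sample complexity bound of Long (1995) implies a time bound of only $\Omega(d/\epsilon)$. Theorem 6 gains a factor of $d$ and matches the running time of Shen (2023) up to logarithmic factors. Both of our lower bounds apply to learners for the isotropic log-concave class, since it contains the Gaussian. Our algorithm is specific to the Gaussian.

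**Remark 8.** Shen (2023) describes an adversary that also knows the learner's coins. Our lower bounds hold against it, but our algorithm needs its probes to be unpredictable. If the adversary knows which $k$ coordinates of each sample will be read, the tolerance is $O(\epsilon\sqrt{k/d})$ for every $m$; see Appendix A.6.

### 1.3 Related Works

A budget of coordinates per sample is the restricted focus of attention model of Ben-David and Dichterman (1998). For halfspaces, the case $k=1$ is the Chow parameters problem (Birkendorf et al., 1998; De et al., 2014). Cesa-Bianchi et al. (2011) and Hazan and Koren (2012) studied regression under such a budget. The closest lower bounds that we know are those of Bullins et al. (2016), who showed that limited observation can prevent arbitrary precision for the absolute and hinge losses. Clarkson et al. (2012) gave sublinear-time algorithms and entry-query lower bounds for large-margin classification on worst-case inputs. These works do not consider corrupted instances.

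Hu and Reingold (2021) studied robust mean estimation from incomplete data. Two recent preprints study erasures (arXiv:2612.39885) and partial missingness (arXiv:2612.36050). In these settings the learner does not choose the entries it sees. Manipulation attacks (Cheu et al., 2021; Acharya et al., 2021) corrupt samples after they have been privatized or compressed, which is analogous to Remark 8.

We use several known ideas. Our algorithm follows the outline of Diakonikolas et al. (2018): filter the instances spectrally, estimate Chow parameters, and invert them. Soft outlier removal is due to Awasthi et al. (2017), and scoring instances by a matrix of bounded trace is as in Dong et al. (2019) and Shen (2023). The duality between bounded indistinguishability and polynomial approximation is due to Bogdanov et al. (2016). Tradeoffs between degree and coefficient size on the Boolean cube, including constructions that compose with Chebyshev polynomials, appear in Servedio et al. (2012), Bogdanov and Williamson (2017), and Huang and Viola (2022). The gap between $k$ and $\sqrt k$ is familiar from approximate counting (Nayak and Wu, 1999).

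To these we add a multivariate polynomial weight that supports spectral filtering, a Bernstein-type inequality for Gaussians conditioned on a hyperplane, and a bound on the information gained per probe.

### 1.4 Roadmap

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 proves the lower bounds, and Section 5 concludes. Proofs of the lemmas are in the appendix.

### 1.5 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector, the spectral norm of a matrix, and the total variation norm of a signed measure (the mass of its absolute value). The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_\sigma$ is the density of $N(0,\sigma^2)$. Logarithms are natural, and asymptotic notation hides absolute constants. Running times count operations on real numbers, with sampling, evaluation of $\Phi$ and polynomial-time eigendecomposition as primitives.

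## 2 MAIN ALGORITHMS

### 2.1 Bounded Features

Apply $\chi(t):=2\Phi(t)-1$ to each coordinate, and represent the $i$-th sample by
$$s_i:=y_i\,\chi(x_i)\in[-1,1]^d.$$
One probe reveals one coordinate of $s_i$. The function $\chi$ is odd and 1-Lipschitz, and $\chi(x)$ is uniform on $[-1,1]^d$ when $x\sim D$.

We have $\chi(t)=\mathbb E\operatorname{sign}(t+Z)$ for $Z\sim N(0,1)$. By Sheppard's formula, $\mu(w):=\mathbb E_D[\operatorname{sign}(w\cdot x)\chi(x)]$ therefore has coordinates $\frac2\pi\arcsin(w_j/\sqrt2)$. Let $\Pi(g)$ be the normalization of $(\sqrt2\sin(\pi g_j/2))_{j\le d}$, or $e_1$ if this vector is zero. Normalizing at most doubles the distance to a unit vector, so
$$\|\Pi(g)-w\|\le4.5\,\|g-\mu(w)\|\qquad\text{for all }g\in\mathbb R^d,\ w\in\mathcal H.\tag{1}$$

### 2.2 WEIGHT: Weights from Few Coordinates

Fix an integer $a\ge1$ and an even integer $b\ge2$, and put $\lambda:=a\sqrt{b/d}$. Given $U\succeq0$ with $\operatorname{tr}U\le1$, we construct a weight that becomes small when $s^\top Us$ is much larger than $1/\lambda^2$.

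For $\|v\|\le1$, a single probe produces a $\pm1$ coin with mean $v\cdot s/\sqrt d$. With probability $|v_j|/\sqrt d$, read $s_j$ and output a sign with mean $\operatorname{sign}(v_j)s_j$. With the remaining probability, output a fair sign.

Testing whether $b$ such coins look balanced detects projections of length $\sqrt{d/b}$. We improve this resolution by a factor of $a$ using the polynomial $\Gamma(r)=\sum_{j=0}^{4a}\Gamma_jr^j$ defined by
$$\Gamma(\cos\vartheta)=\Big(\frac{\cos\vartheta\,\sin a\vartheta}{a\sin\vartheta}\Big)^4.$$

Write $U=BB^\top$, where the columns of $B$ are orthogonal eigenvectors of $U$, suitably scaled. Let $p_0$ be the probability that a sum $K$ of $b$ fair signs satisfies $K^2\le b/2$.

**Algorithm 1** WEIGHT$(s,U)$

1. For $l=1,\dots,4a$, independently:
   - Draw $\zeta$ uniformly from $[-1,1]^d$ and set $v=B\zeta$. Note that $\|v\|\le1$.
   - Let $K$ be the sum of $b$ independent coins with mean $v\cdot s/\sqrt d$.
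   - Set $\hat r_l=\mathbf 1\{K^2\le b/2\}/p_0$.
2. Return $\sum_{j=0}^{4a}\Gamma_j\hat r_1\cdots\hat r_j$.

Let $q_U(s)$ be the expected output. By independence, $q_U(s)=\Gamma(\mathbb E\hat r_1)$.

**Lemma 9** (WEIGHT). *Algorithm 1 makes at most $4ab$ probes, and its output has absolute value at most $e^{12a}$. The function $q_U$ is even, takes values in $[0,1]$, and satisfies*
$$1-3\lambda^2s^\top Us\ \le\ q_U(s)\ \le\ 4\Big(1+\frac{\lambda^2s^\top Us}{72}\Big)^{-2}\qquad\text{for all }s\in[-1,1]^d.$$

An individual output may be huge or negative, and need not indicate whether the sample is an outlier. Only its expectation acts as a weight. The size $e^{12a}$ of the output is what limits $a$ to $O(\log m)$.

### 2.3 REWEIGHT: Soft Outlier Removal

Define
$$M(U):=\frac1m\sum_{i=1}^mq_U(s_i)s_is_i^\top,\qquad g(U):=\frac1m\sum_{i=1}^mq_U(s_i)s_i.$$
To estimate one entry, we select $N$ samples uniformly with replacement. On each we run WEIGHT and multiply the result by the one or two relevant coordinates, and then we average. If any sample is ever selected twice, the learner aborts. Hence no sample is probed more than $4ab+2$ times.

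We also use the population quantities
$$M^\circ(U):=\mathbb E_D[q_U(\chi(x))\chi(x)\chi(x)^\top],\qquad R_U(w):=\mathbb E_D[\operatorname{sign}(w\cdot x)(1-q_U(\chi(x)))\chi(x)].$$
The learner estimates these in the same way from instances that it simulates. Hats denote estimates, and matrix estimates are symmetric.

Because $q_U$ is even, the weighted second moment of a clean sample is $M^\circ(U)$ whatever the target. Subtracting it exposes the contribution of the corrupted samples.

**Algorithm 2** REWEIGHT

1. Set $U=0$.
2. Repeat $d$ times:
   - Compute a top unit eigenvector $v$ of $\hat M(U)-\hat M^\circ(U)$.
   - If its eigenvalue is at most $1153\bar\eta/\lambda^2$, return $U$.
   - Otherwise set $U\leftarrow U+vv^\top/d$.
3. Abort.

Here $\bar\eta:=\epsilon\lambda/500$ is the noise rate to be tolerated.

### 2.4 Correcting the Bias

The weights may remove much more than an $\epsilon$ fraction of the clean mass. The weighted mean of a clean sample is $\mu(w^*)-R_U(w^*)$, so we add back the missing term, evaluated at the current hypothesis.

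**Algorithm 3** Main Algorithm

1. Set $U\leftarrow$ REWEIGHT and compute $\hat g(U)$.
2. Set $w_0=e_1$ and $T=\lceil\log_2(2/\epsilon)\rceil$.
3. For $t=0,\dots,T-1$, set $w_{t+1}=\Pi\big(\hat g(U)+\hat R_U(w_t)\big)$.
4. Return $w_T$.

## 3 PERFORMANCE GUARANTEES

If $k<10$ or $d<4050$, then $\Lambda(k,m)=O(1/\sqrt d)$, and Proposition 3 already gives Theorem 4(1). Otherwise Appendix C chooses $a$ and $b$ so that
$$4ab+2\le k,\qquad e^{12a}\le m^{1/8},\qquad \Lambda(k,m)/90\le\lambda\le1/45.\tag{2}$$
Assume that $\eta\le\bar\eta$ and $m\ge(d/\epsilon)^{C_0}$. Let $S_{\mathrm D}$ index the corrupted samples, and let $M_{\mathrm D}(U)$ and $g_{\mathrm D}(U)$ be their contributions to $M(U)$ and $g(U)$.

**Lemma 10.** *With probability at least $9/10$, no sample is selected twice, $|S_{\mathrm D}|\le2\bar\eta m$, and all computed estimates satisfy*
$$\begin{aligned}
\|\hat M(U)-\hat M^\circ(U)-M_{\mathrm D}(U)\|&\le\bar\eta,\\
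\|\hat g(U)-\mu(w^*)+R_U(w^*)-g_{\mathrm D}(U)\|&\le2\bar\eta,\\
\|\hat R_U(w_t)-R_U(w_t)\|&\le\bar\eta.
\end{aligned}$$

**Theorem 11** (REWEIGHT). *On the event of Lemma 10, Algorithm 2 returns $U\succeq0$ with $\operatorname{tr}U\le1$ and $\|g_{\mathrm D}(U)\|\le49\bar\eta/\lambda$.*

*Proof.* Each update adds $1/d$ to the trace, so the trace bound always holds. Put $\rho_i=\lambda^2s_i^\top Us_i/72$ and consider the potential
$$\Psi=\frac1m\sum_{i\in S_{\mathrm D}}\frac1{1+\rho_i}.$$
It is nonnegative and initially at most $2\bar\eta$. An update increases $\rho_i$ by $\delta_i=\lambda^2(v\cdot s_i)^2/(72d)\le1$. By Lemma 9,
$$\frac1{1+\rho_i}-\frac1{1+\rho_i+\delta_i}\ge\frac{\delta_i}{2(1+\rho_i)^2}\ge\frac{\delta_i\,q_U(s_i)}8.$$
So $\Psi$ decreases by at least $\frac{\lambda^2}{576d}v^\top M_{\mathrm D}(U)v$. Whenever an update is made, Lemma 10 gives $v^\top M_{\mathrm D}(U)v>1152\bar\eta/\lambda^2$, and the decrease exceeds $2\bar\eta/d$. There are therefore fewer than $d$ updates, and the algorithm returns.

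At that point $\|M_{\mathrm D}(U)\|\le1154\bar\eta/\lambda^2$. Since $0\le q_U\le1$, Cauchy–Schwarz gives
$$\|g_{\mathrm D}(U)\|^2\le\frac{|S_{\mathrm D}|}m\|M_{\mathrm D}(U)\|\le\frac{2308\,\bar\eta^2}{\lambda^2}.\qquad\square$$

**Lemma 12.** *If $U\succeq0$ and $\operatorname{tr}U\le1$, then $\|R_U(w)-R_U(w')\|\le225\lambda^2\|w-w'\|$ for all $w,w'\in\mathcal H$.*

*Proof of Theorem 4(1).* Work on the event of Lemma 10. Theorem 11 and Lemma 12 give
$$\|\hat g(U)+\hat R_U(w_t)-\mu(w^*)\|\le52\bar\eta/\lambda+225\lambda^2\|w_t-w^*\|.$$
By (1) and $\lambda\le1/45$,
$$\|w_{t+1}-w^*\|\le234\bar\eta/\lambda+\tfrac12\|w_t-w^*\|.$$
Hence $\|w_T-w^*\|\le2^{1-T}+468\bar\eta/\lambda\le2\epsilon$, and $w_T$ has error at most $\epsilon$ by Lemma 18(1). By (2), the probe budget is respected and $\bar\eta=\Omega(\epsilon\Lambda(k,m))$. The running time is $\mathrm{poly}(d/\epsilon)\cdot N$, with $N$ as in Appendix C. $\square$

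## 4 LOWER BOUNDS

For a clean sample, $y$ is a fair sign independent of $z:=yx$. The law of $z$, denoted $P_w$, is $D$ conditioned on $w\cdot z>0$. Our adversaries also use independent fair labels. We may thus treat the labels as part of the learner's coins and let it probe $z$ directly.

A *strategy* is a deterministic adaptive rule for probing one vector. Its *view* is the sequence of values it reads.

### 4.1 Probes per Sample

Let $n=d-1$, $v=(0,1,\dots,1)/\sqrt n$ and $\alpha=4\epsilon$. The two targets $w_\pm=e_1\cos\alpha\pm v\sin\alpha$ disagree with probability $2\alpha/\pi>2\epsilon$. Put $\Delta=P_{w_+}-P_{w_-}$. The adversary's task is to imitate $\Delta$ with a signed measure of much smaller norm.

**Lemma 13.** *Suppose that a signed measure $\nu$ has total mass zero and $\|\nu\|\le2\eta$. Suppose also that, for every $k$-probe strategy, the image of $\Delta-\nu$ under the view has norm at most $1/m$. Then no $(k,m)$-learner tolerates rate $\eta$.*

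We give one exact and one approximate imitation.

**Lemma 14.** *If $k\le\sqrt n/2$, there is a signed measure $\nu$ with $\|\nu\|\le175\epsilon k/\sqrt n$ whose image equals that of $\Delta$ under the view of every $k$-probe strategy.*

**Lemma 15.** *If $k\le n/2$, there is a signed measure $\nu$ of total mass zero and norm $O(\epsilon\sqrt{k\log m/n})$ such that the image of $\Delta-\nu$ has norm at most $1/m$ under the view of every $k$-probe strategy.*

*Proof of Theorem 4(2).* Apply Lemma 13 three times. The choice $\nu=\Delta$ has norm $4\alpha/\pi\le6\epsilon$ and gives the first term of $\Lambda$. Lemmas 14 and 15 give the second and third terms. When $k$ is outside the range of one of these lemmas, the corresponding term is $\Omega(1)$, and the first choice suffices. $\square$

### 4.2 Probes in Total

Assume that $4$ divides $d$. This loses nothing, since up to three irrelevant coordinates can be simulated. Let $u=(1,\dots,1)/\sqrt d$, and now set $\alpha=7\epsilon\le1/10$. We use targets in the directions $w=u+\alpha h$, where $h\in\{\pm1/\sqrt d\}^d$ is orthogonal to $u$.

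Let $Q$ have density $2\ell(u\cdot z/\alpha)$ with respect to $D$, where $\ell(t)=1/(1+e^{-t})$. A fully read sample has divergence $O(\alpha)$ from $Q$. The next lemma says that no rule for abandoning samples early obtains this information at a lower price per probe.

**Lemma 16.** *For each such $w$, and each strategy making a possibly random number $\tau$ of probes, the laws of the view satisfy*
$$\mathrm{KL}(P_w^{\mathrm{view}}\,\|\,Q^{\mathrm{view}})\le O(\alpha/d)\cdot\mathbb E_{P_w}\tau.$$

*Proof of Theorem 6.* There are at least $2^d/(d+1)$ choices of $h$, and a Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$ points. A greedy selection gives $e^{d/8}/(d+1)$ choices at pairwise Euclidean distance at least 1. The resulting halfspaces disagree pairwise with probability at least $\alpha/(\pi\sqrt{1+\alpha^2})>2\epsilon$. A successful learner thus identifies a uniformly random member of this family with probability $9/10$. By Fano's inequality, its transcript has mutual information $\Omega(d)$ with $h$.

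Fix the coins. Under $D^{\otimes m}$, the unread entries are independent standard Gaussians given the transcript. The likelihood ratio of the transcript between $P_w^{\otimes m}$ and $Q^{\otimes m}$ therefore factors over samples. Its $i$-th factor is the ratio of the marginal densities at the entries read from sample $i$.

Conditionally on all other samples, the learner's interaction with sample $i$ is a strategy. Lemma 16 bounds the expected logarithm of the $i$-th factor. Summing over $i$ and averaging over the coins, the divergence of the transcript is $O(\alpha/d)$ times the expected number of probes under $w$. Since $Q$ does not depend on $h$, the largest of these divergences bounds the mutual information. Some target therefore requires $\Omega(d^2/\alpha)$ probes in expectation. $\square$

## 5 CONCLUSION AND OPEN QUESTIONS

For Gaussian halfspaces, the nearly linear running time $\tilde O(d^2/\epsilon)$ cannot be improved by reading selectively, except in logarithmic factors. The reading can, however, be spread thinly over more samples, and Theorem 4 determines the resulting noise tolerance up to a constant.

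Two questions remain. We have not determined the tolerance for sample sizes below $(d/\epsilon)^{C_0}$, or optimized $C_0$. Our algorithm also simulates the clean distribution, both to expose the outliers and to correct the bias. We do not know what is achievable from partial samples when that distribution is an unknown isotropic log-concave one.

## A OMITTED PROOFS

### A.1 Proof of Proposition 3

Assign $n_0$ samples to each coordinate $j$. Let $\hat g_j$ be the average of the $j$-th coordinates of their vectors $s_i$, and output $\Pi(\hat g)$.

If a fraction $\xi_j$ of these samples is corrupted, then $\hat g_j$ is within $2\xi_j$ of an average of $n_0$ clean values. Also $\mathbb E\xi_j^2\le\eta^2+1/n_0$. Therefore
$$\mathbb E\|\hat g-\mu(w^*)\|^2\le10d/n_0+8d\eta^2.$$
Take $n_0$ to be a large constant times $d/\epsilon^2$, and apply Markov's inequality and (1).

Under label noise, let $E$ be the event that the label is wrong. The bias of $\hat g$ along a unit vector $v$ is at most $2\,\mathbb E[\mathbf 1_E|v\cdot\chi(x)|]$. This is $O(\eta\sqrt{\log(1/\eta)})$, because $\Pr(|v\cdot\chi(x)|>t)\le2e^{-t^2/2}$. The total variance is at most $d/n_0$, and we conclude in the same way. $\square$

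### A.2 Proof of Lemma 9

*Size of the output.* A sum $K$ of $b$ fair signs satisfies $K^2\le2b$ with probability at least $1/2$. This window contains at most three times as many even integers as the window $K^2\le b/2$, and the probabilities decrease with $|K|$. Hence $p_0\ge1/6$.

The Chebyshev polynomial $\sin(a\vartheta)/\sin\vartheta$ in the variable $\cos\vartheta$ has absolute coefficient sum at most $3^a$, by its three-term recurrence. So $\sum_j|\Gamma_j|\le3^{4a}$, and the output has absolute value at most $18^{4a}\le e^{12a}$. The probe count is immediate.

*The balance test.* For coins of mean $\tau$, put $\omega(\tau)=\Pr_\tau(K^2\le b/2)/p_0$. This is an even polynomial of degree at most $b$, which shows that $q_U$ is even.

Write $\tau=\tanh\beta$. The likelihood ratio against fair coins is $(1-\tau^2)^{b/2}e^{K\beta}$, so
$$\omega(\tau)=(1-\tau^2)^{b/2}\;\mathbb E_0[\cosh(K\beta)\mid K^2\le b/2].$$
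The function $t^{-2}\log\cosh t$ decreases for $t>0$. For integer $K$ this gives $1\le\cosh(K\beta)\le(\cosh\beta)^{K^2}=(1-\tau^2)^{-K^2/2}$. Thus, including $\tau=\pm1$ by continuity,
$$1-b\tau^2/2\le\omega(\tau)\le(1-\tau^2)^{b/4}\le e^{-b\tau^2/4}.\tag{3}$$

*The random direction.* Let $r=\mathbb E\hat r_1=\mathbb E_v\,\omega(v\cdot s/\sqrt d)\in[0,1]$ and $h=b\,s^\top Us/d$. If $h=0$, then $r=q_U(s)=1$ and we are done.

Otherwise $X=\sqrt{b/d}\,v\cdot s$ is log-concave with mean zero and variance $h/3$. The lower bound in (3) gives $r\ge1-h/6$. By Lemma 18(2), the density of $X$ is at most $1/(2L)$, where $L=\sqrt{h/12}$. Subject to this bound, $\mathbb Ee^{-X^2/4}$ is largest for the uniform law on $[-L,L]$. Hence
$$r\le\frac1L\int_0^Le^{-t^2/4}\,dt\le\frac1L\int_0^L\Big(1+\frac{t^2}6\Big)^{-3/2}dt=\Big(1+\frac h{72}\Big)^{-1/2}.\tag{4}$$

*The outer polynomial.* On $[-1,1]$ we have $0\le\Gamma\le1$, and $\Gamma(1)=1$. Lemma 18(3) gives $|\Gamma'|\le16a^2$, so $1-\Gamma(r)\le16a^2h/6\le3a^2h$.

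Writing $r=\cos\vartheta$, inequality (4) says that $\tan^2\vartheta\ge h/72$. Therefore
$$\Gamma(r)\le\min\{1,(a^2h/72)^{-2}\}\le4(1+a^2h/72)^{-2}.$$
Finally, $a^2h=\lambda^2s^\top Us$. $\square$

### A.3 Proofs of Lemmas 10 and 12

*Proof of Lemma 10.* Let $\kappa=\bar\eta/(10d)$. As $\lambda\ge1/\sqrt d$, we have $1/\kappa\le\mathrm{poly}(d/\epsilon)$. We analyze the algorithm as if it continued after a repeated selection. For large $C_0$, each of the following four events fails with probability at most $1/40$.

(a) The corrupted fraction $\xi=|S_{\mathrm D}|/m$ is at most $2\bar\eta$. This is the Chernoff bound.

(b) No sample is selected twice. There are at most $2d^3N\le\sqrt m/10$ selections, so a repetition has probability at most $1/200$.

(c) Every estimated entry is within $\kappa$ of the quantity it estimates. Given the samples and the past, it is an average of $N$ independent unbiased terms bounded by $2m^{1/8}$. Apply Hoeffding's inequality and a union bound.

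(d) For all $B$ with orthogonal columns and $\|B\|_F\le1$, the averages of $q_U(s)s_j$ and $q_U(s)s_js_l$ over the clean samples are within $\kappa$ of their expectations. To see this, note that by Lemma 18(3), $q_U(s)$ is Lipschitz in $B$ in Frobenius norm, with constant $16a^2b^2\sqrt d\le d^3$. The set of such $B$ has a $\kappa/(4d^3)$-net of size at most $(12d^3/\kappa)^{d^2}$. Given $S_{\mathrm D}$, the clean samples are i.i.d., and on (a) there are at least $m/2$ of them. Apply Hoeffding's inequality on the net.

On these events, $\hat M-\hat M^\circ-M_{\mathrm D}$ is entrywise within $3\kappa$ of $-\xi M^\circ$. Since $0\preceq M^\circ\preceq I/3$, its norm is at most $3d\kappa+2\bar\eta/3\le\bar\eta$.

The clean weighted mean $\mu(w^*)-R_U(w^*)$ has norm at most $1/\sqrt3$. The second quantity in the lemma is therefore at most $2\sqrt d\,\kappa+2\bar\eta/\sqrt3\le2\bar\eta$. The third is at most $\sqrt d\,\kappa\le\bar\eta$. $\square$

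*Proof of Lemma 12.* Let $V$ be a plane containing $w$ and $w'$, and let $E$ be the event that they disagree on $x\sim D$. This event depends only on the direction of the projection $x_V$. Obtain $x'$ from $x$ by resampling $x_V$. For every unit vector $v$,
$$|v\cdot\chi(x)|\le|v\cdot\chi(x')|+\|x_V\|+\|x'_V\|.$$
Each term on the right is independent of $E$, and their fourth moments are at most $1/3$, $8$ and $8$. By Minkowski's inequality,
$$\mathbb E\big[|v\cdot\chi(x)|^3\mid E\big]\le(3^{-1/4}+2\cdot8^{1/4})^3\le75.$$
Now use Lemma 9, expand $U$ in its eigenvectors, and apply Hölder's inequality:
$$v\cdot(R_U(w)-R_U(w'))\le6\lambda^2\,\mathbb E\big[\mathbf 1_E\,\chi(x)^\top U\chi(x)\,|v\cdot\chi(x)|\big]\le450\lambda^2\Pr(E).$$
Lemma 18(1) gives $\Pr(E)\le\|w-w'\|/2$. $\square$

### A.4 Proof of Lemma 13

Write $\nu=\nu^+-\nu^-$, where both parts have mass $\|\nu\|/2\le\eta$. Let $\delta_0$ be the point mass at the origin, put $r=\eta-(1-\eta)\|\nu\|/2\ge0$, and define
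$$\tilde P_\pm=(1-\eta)P_{w_\pm}+(1-\eta)\nu^{\mp}+r\delta_0.$$
An i.i.d. adversary of rate $\eta$ produces $\tilde P_\pm$ when the target is $w_\pm$. Moreover $\tilde P_+-\tilde P_-=(1-\eta)(\Delta-\nu)$.

Change the law of the samples from $\tilde P_+$ to $\tilde P_-$ one sample at a time. With the coins and the other samples fixed, the learner interacts with the changed sample through a $k$-probe strategy. Each change therefore moves the probability of any output event by at most $1/(2m)$, and all of them together move it by at most $1/2$.

For a successful learner, the event that the output has error at most $\epsilon$ with respect to $w_+$ has probability at least $9/10$ at the start and at most $1/10$ at the end. This is a contradiction. $\square$

### A.5 Proof of Lemma 14

We first record two observations, which are also used in Appendix A.6.

Put $t=v\cdot z$. Under $\Delta$, the component of $z$ orthogonal to $e_1$ and $v$ is an independent standard Gaussian, and $(z_1,t)$ has signed density
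$$f(z_1,t)=2\varphi(z_1)\varphi(t)\operatorname{sign}(t)\,\mathbf 1\{|z_1|<|t|\tan\alpha\}.$$
Since $\alpha=4\epsilon\le1/2$,
$$\int f(z_1,t)\,dt=0,\qquad\|f\|_1\le6\epsilon,\qquad\iint|t|\,|f|\le\frac{4\tan\alpha}{\sqrt{2\pi}}\le7\epsilon.\tag{5}$$

Next, pad a strategy so that it reads a fixed number of distinct coordinates. Let $E_J$ be the set of value sequences on which it asks for the index sequence $J$. These sets partition the possible views. If $\nu_J$ is the marginal of a signed measure $\nu$ on $J$, then
$$\nu^{\mathrm{view}}(A)=\sum_J\nu_J(A\cap E_J).\tag{6}$$
So for Lemma 14 it suffices to match all marginals on $k$ coordinates. The main step is the following inequality.

**Lemma 17.** *Let $k\le\sqrt n/2$. Let $F:\mathbb R^n\to[-1,1]$ be a finite sum of bounded measurable functions, each depending on at most $k$ coordinates. Let $H(t)$ be the expectation of $F$ under $N(t\mathbf 1/\sqrt n,\ I-\mathbf 1\mathbf 1^\top/n)$. Then $H$ is Lipschitz with constant $25k/\sqrt n$.*

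*Proof.* For complex $\beta$, define the entire function
$$G(\beta)=\int F(x)\prod_{j=1}^n\varphi(x_j-\beta)\,dx.$$
We claim that, with $\rho=\operatorname{Im}\beta$,
$$|G(\beta)|\le\exp(k|\rho|+k\rho^2/2).\tag{7}$$
This is clear if $\rho=0$. Otherwise let $\psi(x)=(2\pi)^{-1/4}e^{-(x-\beta)^2/4}$. Then $\psi^2=\varphi(\cdot-\beta)$, $\int\psi^2=1$ and $\int|\psi|^2=e^{\rho^2/2}$. The real and imaginary parts of $\psi$ are thus orthogonal in $L^2(\mathbb R)$, and their squared norms differ by 1. So
$$\psi=\psi_1\cosh r+i\psi_2\sinh r,\qquad\cosh2r=e^{\rho^2/2},$$
for some $r>0$ and real orthonormal $\psi_1,\psi_2$. Consider
$$\mathcal T(\vartheta)=\int F(x)\prod_{j=1}^n\big(\psi_1(x_j)\cos\vartheta+\psi_2(x_j)\sin\vartheta\big)^2dx.$$
Each factor integrates to 1 for every complex $\vartheta$. In each summand of $F$, all but $k$ factors integrate out, so $\mathcal T$ is a trigonometric polynomial of degree at most $2k$. For real $\vartheta$ the product is a probability density, so $|\mathcal T(\vartheta)|\le1$. Lemma 18(4) now gives $|G(\beta)|=|\mathcal T(ir)|\le e^{2kr}$. Inequality (7) follows from
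$$e^{2r}=e^{\rho^2/2}\big(1+\sqrt{1-e^{-\rho^2}}\big)\le e^{\rho^2/2+|\rho|}.$$

Next, for $Z\sim N(0,1)$,
$$H(t)=\mathbb E\,G\big((t+iZ)/\sqrt n\big).\tag{8}$$
It suffices to check this on a function of $k$ coordinates. With $\beta=(t+iZ)/\sqrt n$, the complex density $\prod_{j\le k}\varphi(x_j-\beta)$ has $L^1$ norm $e^{kZ^2/(2n)}$, which is integrable. Its average over $Z$ has Fourier transform
$$\exp\Big(\frac{it\sum_j\theta_j}{\sqrt n}+\frac{(\sum_j\theta_j)^2}{2n}-\frac{\|\theta\|^2}2\Big),\qquad\theta\in\mathbb R^k.$$
This is the characteristic function of the required Gaussian marginal, which proves (8).

For complex $t$ with $|\operatorname{Im}t|\le\sqrt n/k$, inequality (7) bounds the integrand in (8) by
$$\exp(2+|Z|/2+Z^2/4)\le\exp(5/2+3Z^2/8).$$
The expectation of the right side is $2e^{5/2}<25$. Hence $H$ extends holomorphically to this strip and is bounded there by 25. Cauchy's estimate completes the proof. $\square$

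*Proof of Lemma 14.* Let $\mathcal F$ be the span of the continuous functions on the compact space $[-\infty,\infty]^d$ that depend on at most $k$ coordinates. Take $F\in\mathcal F$ with $|F|\le1$. For each $z_1$, Lemma 17 applied to $F(z_1,\cdot)$ gives a Lipschitz function $H_{z_1}$. By (5),
$$\Big|\int F\,d\Delta\Big|=\Big|\iint\big(H_{z_1}(t)-H_{z_1}(0)\big)f(z_1,t)\,dt\,dz_1\Big|\le\frac{175\epsilon k}{\sqrt n}.$$
By the Hahn–Banach and Riesz representation theorems, some signed measure $\nu$ of at most this norm agrees with $\Delta$ on $\mathcal F$. It has the same marginals as $\Delta$ on every $k$ coordinates.

Finally, replace infinite coordinates by zero. This map commutes with taking marginals, fixes $\Delta$, and does not increase the norm. It gives the required measure on $\mathbb R^d$. $\square$

### A.6 Proofs of Lemma 15 and Remark 8

For a signed density $f_0(z_1,t)$, let $[f_0]$ be the measure on $\mathbb R^d$ obtained by adding an independent standard Gaussian orthogonal to $e_1$ and $v$. Thus $\Delta=[f]$. All convolutions below are in $t$.

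We may let a strategy read $z_1$ first and then exactly $k$ other coordinates. The measure $[f_0]$ is exchangeable in those other coordinates. By (6), its image under the view is its marginal on $(z_1,\dots,z_{k+1})$.

Given $(z_1,t)$, the statistic $\frac{\sqrt n}k(z_2+\dots+z_{k+1})$ has law $N(t,\sigma^2)$, where
$$\sigma^2=(n-k)/k\ge n/(2k).$$
The component of $(z_2,\dots,z_{k+1})$ orthogonal to $\mathbf 1$ is an independent standard Gaussian. Therefore
$$\|[f_0]^{\mathrm{view}}\|=\|f_0*\varphi_\sigma\|_1.\tag{9}$$
Also, for any Schwartz function $\mathcal K$, (5) gives
$$\|f*\mathcal K\|_1\le\iint|f(z_1,t)|\,\|\mathcal K(\cdot-t)-\mathcal K\|_1\,dt\,dz_1\le7\epsilon\|\mathcal K'\|_1.\tag{10}$$

*Proof of Lemma 15.* Fix a real even Schwartz function $\mathcal K$ whose Fourier transform equals 1 on $[-1,1]$, and write $\mathcal K_r(t)=r\mathcal K(rt)$. For $L\ge1$, set $\nu=[f*\mathcal K_{L/\sigma}]$. It has total mass zero, and $\|\nu\|=O(\epsilon L/\sigma)$ by (10).

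By (9) and rescaling,
$$\|(\Delta-\nu)^{\mathrm{view}}\|\le\|f\|_1\|h\|_1,\qquad h:=\varphi-\varphi*\mathcal K_L.$$
The Fourier transform $\hat h(\theta)=e^{-\theta^2/2}(1-\hat{\mathcal K}(\theta/L))$ vanishes on $[-L,L]$. By Cauchy–Schwarz and Plancherel,
$$\|h\|_1\le\sqrt\pi\,\big\|\sqrt{1+t^2}\,h\big\|_2=O\big(\|\hat h\|_2+\|\hat h'\|_2\big)=O(e^{-L^2/4}).$$
Taking $L$ to be a large constant times $\sqrt{\log m}$ proves the lemma. $\square$

*Proof of Remark 8.* The case $k>n/2$ follows from the choice $\nu=\Delta$. Otherwise, suppose that a sample will be read on a known set $J$. Let $\nu$ be the image of $\Delta$ under zeroing all coordinates outside $J$. By (9) and (10), $\|\nu\|\le7\epsilon\|\varphi_\sigma'\|_1=O(\epsilon\sqrt{k/d})$. The two laws built from $\nu$ in Appendix A.4 agree exactly on $J$. Doing this for every sample makes the two targets indistinguishable. $\square$

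### A.7 Proof of Lemma 16

After $l$ probes on a set $J$, write
$$S=\sum_{j\in J}u_jz_j,\qquad T=\sum_{j\in J}h_jz_j,\qquad Y=S^2+T^2+l/d.$$
Let $\tau'$ be the first time at which the strategy halts or $Y\ge1/4$. Then $\tau'\le\min\{\tau,d/4\}$. If $Y\ge1/4$ at that time, reveal all of $z$. The new view determines the old one, so it suffices to bound its divergence.

Probabilities below are under $D$ unless indicated. Put
$$p=\Pr(w\cdot z>0\mid\text{view}),\qquad p'=\mathbb E[\ell(u\cdot z/\alpha)\mid\text{view}].$$
Both have mean $1/2$, and the two laws of the view have densities $2p$ and $2p'$. Adding the nonnegative divergence between the densities $2(1-p)$ and $2(1-p')$ gives
$$\mathrm{KL}(P_w^{\mathrm{view}}\|Q^{\mathrm{view}})\le2\,\mathbb E\,\mathrm{kl}(p,p'),\tag{11}$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws.

Condition on the first $l=\tau'$ probes. The pair $(u\cdot z,h\cdot z)$ is then Gaussian with mean $(S,T)$. Both variances equal $\sigma^2=1-l/d\ge3/4$. The covariance has absolute value at most $l/d\le1/4$, because $u\cdot h=0$. The standard deviation $\sigma_w$ of $w\cdot z$ satisfies $|\sigma_w-\sigma|\le\alpha$.

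*Case $Y<1/4$.* Here $p=\Phi((S+\alpha T)/\sigma_w)$, so $|p-\Phi(S/\sigma)|=O(\alpha\sqrt Y)$. For a standard logistic variable $L$, we have $p'=\mathbb E_L\Phi((S+\alpha L)/\sigma)$. As a function of $S$, the difference $p'-\Phi(S/\sigma)$ vanishes at zero by symmetry and has derivative $O(\alpha)$. Hence $|p-p'|=O(\alpha\sqrt Y)$. Both $p'$ and $1-p'$ are at least $\Phi(-1)/2$, so
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}=O(\alpha^2Y).$$

*Case $Y\ge1/4$.* Now $z$ is revealed. If $w\cdot z$ and $u\cdot z$ have different signs, then $|u\cdot z|\le\alpha|h\cdot z|$. Thus
$$\mathrm{kl}(p,p')=\log\big(1+e^{-\operatorname{sign}(w\cdot z)\,u\cdot z/\alpha}\big)\le e^{-|u\cdot z|/\alpha}+|h\cdot z|\,\mathbf 1\{|u\cdot z|\le\alpha|h\cdot z|\}.$$
Given the first $l$ probes and $h\cdot z$, the variable $u\cdot z$ is Gaussian with variance at least $2/3$, so its density is at most $1/2$. The expectation of the right side given the first $l$ probes is therefore at most $\alpha(2+T^2)\le9\alpha Y$.

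Combining the cases bounds (11) by $O(\alpha)\,\mathbb EY$, with $Y$ evaluated at time $\tau'$. Under $D$, both $S^2-l/d$ and $T^2-l/d$ are martingales. Optional stopping gives $\mathbb EY=3\,\mathbb E\tau'/d$.

It remains to pass from $D$ to $P_w$. On the event $\tau'>l$ we have $Y<1/4$ at time $l$, so the conditional probability of $w\cdot z>0$ is at least $\Phi(-1)$. Hence $P_w(\tau'>l)\ge2\Phi(-1)\Pr(\tau'>l)$. Summing over $l$ gives $\mathbb E\tau'=O(\mathbb E_{P_w}\tau)$. $\square$

## B USEFUL LEMMAS

**Lemma 18.** *The following facts are standard.*

1. *(Sheppard's formula.) Unit vectors $w,w'$ at angle $\theta$ disagree under $D$ with probability $\theta/\pi\le\|w-w'\|/2$. Equivalently, the signs of two standard jointly Gaussian variables with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$.*
2. *(Lovász and Vempala, 2007.) A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$.*
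3. *(Markov's polynomial inequality.) A polynomial of degree $j$ bounded by 1 on $[-1,1]$ has derivative bounded by $j^2$ there.*
4. *(Maximum principle.) A trigonometric polynomial $\mathcal T$ of degree $j$ bounded by 1 on $\mathbb R$ satisfies $|\mathcal T(\vartheta)|\le e^{j|\operatorname{Im}\vartheta|}$ on $\mathbb C$.*

## C HYPER-PARAMETER SETTING FOR ALGORITHM 3

Assume $k\ge10$ and $d\ge4050$. For large $C_0$ we also have $\log m\ge100$. Start with
$$a=\Big\lfloor\min\Big\{\frac k{10},\frac{\log m}{100}\Big\}\Big\rfloor,\qquad b=2\Big\lfloor\frac k{10a}\Big\rfloor.$$
Then $4ab+2\le k$ and $e^{12a}\le m^{1/8}$. Moreover $a^2b\ge ak/10\ge k\min\{k,\log m\}/2000$, so $\lambda\ge\Lambda(k,m)/45$.

While $\lambda>1/45$, decrease $a$ by 1 or $b$ by 2, keeping $a\ge1$ and $b\ge2$. Each step reduces $\lambda$ by at most a factor of 2, and the process stops because $\sqrt{2/d}\le1/45$. The resulting values satisfy (2).

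Finally, set $\bar\eta=\epsilon\lambda/500$, $\kappa=\bar\eta/(10d)$ and $N=\lceil C_1m^{1/4}\kappa^{-2}\log(d/\epsilon)\rceil$. The constant $C_1$ is chosen large enough for event (c) in Appendix A.3, and $C_0$ is chosen after it.
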